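# EXACT CERTIFICATION OF COMPLETE BINARY-SCORE RANKINGS AT A LEVEL FREE OF THE NUMBER OF MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A leaderboard can certify its order by testing pairs of models and releasing the order only if every test passes. Take a fixed set of $M$ models with binary scores on shared i.i.d. items. Anonymous (2026) showed that McNemar's exact test at one-sided level $\delta/(M-1)$ releases a wrong order with probability at most $\delta$. We prove that, for $\delta<1/2$, the level $\delta/2$ suffices and that only pairs adjacent in the sample order need testing. This holds at every sample size, for every $M$ and for every joint law of the scores. For each $M\ge3$, no larger common level is valid.

A second certificate, valid in the same generality, tests one pair at nearly the full level $\delta$ when all others are clearly separated. In the normal limit with a single close pair, it comes arbitrarily near the lower bound for all procedures. We also bound the cost in finite samples. At $\delta=0.05$, if sorting $n$ items gives the strict true order with probability $0.95$, the first certificate proves that order from $13n$ items with probability at least $0.95$, whatever $M$ is.

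## 1 INTRODUCTION

The simplest check of a leaderboard is to sort the models, run a two-sided test on each neighbouring pair, and accept the order if all the tests reject. This check looks invalid, since it makes $M-1$ comparisons, chosen by the data, and corrects for neither fact.

Anonymous (2026), cited below as PC, gives a safe version for binary scores. Its Theorem 4 tests all $K=M(M-1)/2$ pairs at one-sided level $\delta/(M-1)$. On eighteen configurations, that certificate needs 1.61 to 1.81 times the items that PC's lower bounds require. For Gaussian estimates with known covariance, Sood (2025) shows that uncorrected two-sided tests can verify a selected top set. His proof relies on the Gaussian law and gives no finite-sample guarantee for binary scores.

**What this paper does.** We prove that the simple check is valid in finite samples under arbitrary dependence. The proof changes the items that mislead one comparison, one at a time, until that comparison is tied. The samples passed on the way are much more probable than the erroneous ones. The difficulty is to avoid counting them for several comparisons, because a few changed items can overturn any pair that rarely disagrees. We resolve this by charging each error to the reversed pair with the *largest number of items favouring its true direction*. That choice survives the changes deterministically, so the proof needs no concentration inequality and no union bound.

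**Contributions.** All results assume a fixed set of models, binary scores, shared i.i.d. items, a fixed sample size and $\delta<1/2$.

- The level $\delta/(M-1)$ is replaced by $\delta/2$, which is sharp for every $M\ge3$ (§3). Holm's procedure used as a complete-order rule, a case PC leaves unsettled, can err with probability approaching $3\delta/2$.
- A second finite-sample certificate goes beyond $\delta/2$ on one pair when all the other pairs are clearly separated (§4).
- For distinct accuracies, certifying the sorted order costs at most a factor, depending on $\delta$ alone, more items than getting it right (§5). PC's certificate has no such factor.

## 2 What is being certified

### 2.1 Items, scores and errors

An item gives a score vector $Y\in\{0,1\}^M$ with an arbitrary law, and we observe $n$ independent items. Model $j$ has accuracy $\theta_j=\mathbb E Y_j$. An order contains an *inversion* if it puts $j$ above $k$ although $\theta_j<\theta_k$.

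Fix an order $\pi^*$ consistent with $\theta$, with ties broken in advance. Its $M-1$ neighbouring pairs are the *true-adjacent* pairs. Let $R(n)$ be the probability that the sample means are not strictly decreasing along $\pi^*$.

### 2.2 The pairwise test

Let $S_m$ be a sum of $m$ independent fair signs. For $0\le d\le m$ with $d\equiv m \pmod 2$, put

$$p(m,d)=\mathbb P(S_m\ge d).$$

Suppose two models disagree on $m$ items, and one of them wins $d$ more of those items than the other. We call $d$ the *margin*. McNemar's exact one-sided $p$-value in the observed direction is $p(m,d)$, and the pair *passes at level $t$* if $p(m,d)\le t$. Passing at $\delta/2$ is the same as rejection by the usual two-sided exact test at level $\delta$.

**Lemma 1 (Monotonicity).** *If $d'\ge d\ge2$ and $d'/m'\ge d/m$, then $p(m',d')\le p(m,d)$.*

The proof is in Appendix A. Fix $t<1/4$, so that a passing pair has $d\ge2$, and define

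$$h(b)=\min\{d\ge0:\ p(2b+d,d)\le t\}.$$

Lemma 1 has two consequences.

**(H)** A pair whose loser wins $b$ of the disagreements passes exactly when its margin is at least $h(b)$. The function $h$ is nondecreasing, and $h\ge h(0)\ge3$.

**(T)** If $j$ passes above $k$ and $k$ passes above $l$, then $j$ passes above $l$. Indeed, the pair $(j,l)$ has margin $d_1+d_2$ and at most $m_1+m_2$ disagreements, so its ratio $d/m$ is at least the smaller of $d_1/m_1$ and $d_2/m_2$.

## 3 A ranking costs two levels

### 3.1 The certificate

**Theorem 1 (Ranking certificate).** *Let $0<\delta<1/2$. Sort the models by sample mean, and release that order if each of its $M-1$ adjacent pairs passes at level $\delta/2$. For every $n$, every $M$ and every law of $Y$,*

$$\mathbb P(\text{an order containing an inversion is released})\ \le\ \delta\,R(n)\ \le\ \delta .$$

For $M\ge3$, this rule releases an order on every sample on which PC's Theorem 4 does.

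The theorem follows from a statement that does not mention rankings. Let $(D_e)_{e\in E}$ be a finite family of functions of an item, with values in $\{-1,0,1\}$ and $\mathbb E D_e\ge0$. We call them *comparisons*. In a sample $x$, let $r_e(x)$ count the items with $D_e=+1$, and let $w_e(x)$ count those with $D_e=-1$. Comparison $e$ is *reversed* if $w_e>r_e$ and *tied* if $w_e=r_e$. It passes if $p(r_e+w_e,|r_e-w_e|)\le t$.

**Theorem 2 (Dependent sign tests).** *For i.i.d. items, any such family and any $0<t<1/4$,*

$$\mathbb P(\text{all comparisons pass and some is reversed})\ \le\ 2t\;\mathbb P(\text{some comparison is reversed or tied}).$$

*Proof of Theorem 1.* Let $E$ consist of the true-adjacent pairs, with $D_e$ the score of the higher model minus that of the lower. If an order is released, all pairs pass by (T). If that order contains an inversion, it differs from $\pi^*$, so some member of $E$ is reversed. Apply Theorem 2 with $t=\delta/2$. □

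The next three subsections prove Theorem 2. We identify an item with its vector $(D_e)_{e\in E}$, so the item space is finite.

### 3.2 A witness that survives correction

List the comparisons in a fixed order. In a given sample, $e$ is *ahead of* $f$ if $r_e>r_f$, or if $r_e=r_f$ and $e$ is listed first. The *leader* of the sample is the foremost comparison among those that are reversed or tied, if there are any.

Let $W_e$ be the set of samples, of any size, in which $e$ is reversed and ahead of every other reversed comparison. The sets $W_e$ are disjoint. Let $B_e$ be the set of $n$-item samples in $W_e$ in which all comparisons pass. The event to be bounded is the disjoint union of the $B_e$.

An *$e$-correction* replaces an item having $D_e=-1$ by any item having $D_e=+1$. It raises $r_e$ by exactly one, and it changes every other count by at most one. Write $y^{-i}$ for the sample $y$ with position $i$ deleted.

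**Lemma 2 (Stability).** *Let $x\in B_e$, $b=r_e(x)$ and $d=h(b)$. Let $y$ arise from $x$ by $j$ $e$-corrections.*

*(a) If $2j<d$, then $e$ is the leader of $y$ and is reversed.*

*(b) If $2j=d$, then either the conclusion of (a) holds or the leader $f$ of $y$ is tied. In the second case, $C=r_f(y)$ satisfies $C\ge b+j$ and $p(2C,2j)\le t$, and every corrected position $i$ has $D_f(y_i)\ne0$ and $y^{-i}\in W_e$.*

*Proof.* We have $r_e(y)=b+j$ and, by (H), $w_e(y)-r_e(y)\ge d-2j$. Every $f\ne e$ passes at $x$, so it is not tied there. It is therefore of one of three kinds.

1. *$f$ is reversed at $x$.* Then $f$ is behind $e$ at $x$. Since $r_f$ rises by at most $j$, it is still behind $e$ at $y$.
2. *$f$ is not reversed at $x$, and $w_f(x)<b$.* If $f$ is reversed or tied at $y$, then $r_f(y)\le w_f(y)<b+j$, so it is behind $e$.
3. *$f$ is not reversed at $x$, and $w_f(x)\ge b$.* By (H), $r_f(x)-w_f(x)\ge h(w_f(x))\ge d$. Hence $r_f(y)-w_f(y)\ge d-2j$.

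This proves (a).

Now let $2j=d$. Since $e$ is reversed or tied at $y$, a leader exists, and it is either $e$ or of the third kind.

If the leader is $e$ and is tied, then $C=b+j$. Its counts at $x$ were $C-j$ and $C+j$, and every corrected position has $D_e(y_i)=+1$.

If the leader $f$ is of the third kind, its margin at $x$ was exactly $2j$, and each correction turned $D_f$ from $+1$ to $-1$. So $f$ is tied at $y$ with $C=w_f(x)+j\ge b+j$. Its counts at $x$ were $C+j$ and $C-j$, and every corrected position has $D_f(y_i)=-1$.

In both cases the leader passed at $x$, which gives $p(2C,2j)\le t$.

Finally, $y^{-i}$ arises from $x$ by $j-1$ corrections and one deletion. A deletion raises no count and moves each difference $r_f-w_f$ by at most one. So in $y^{-i}$ we have $r_e=b+j-1$ and $w_e-r_e\ge1$, and comparisons of the third kind have $r_f-w_f\ge1$. The arguments for the first two kinds apply with $j-1$ in place of $j$. Thus $y^{-i}\in W_e$. □

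### 3.3 Sharing each sample among the comparisons

For an $n$-item sample $y$, define shares $\omega_e(y)$ as follows.

- If the leader is reversed, it has share one and all others have share zero.
- If the leader $f$ is tied with $r_f(y)=C\ge1$, put
$$\omega_e(y)=\frac1{2C}\,\#\{i:\ D_f(y_i)\ne0,\ y^{-i}\in W_e\}.$$
- Otherwise all shares are zero.

In the second case, exactly $2C$ positions have $D_f\ne0$. Since the $W_e$ are disjoint,

$$\sum_e\omega_e(y)\le\mathbf 1\{\text{some comparison is reversed or tied in }y\}.$$

Writing $X$ for the random sample, it remains to prove that for each $e$,

$$\mathbb P(X\in B_e)\le 2t\,\mathbb E\,\omega_e(X).\tag{1}$$

### 3.4 Counting along a path

Fix $e$. If $\mathbb P(D_e=-1)=0$, the left side of (1) is zero. Otherwise $q=\mathbb P(D_e=1\mid D_e\ne0)$ lies in $[1/2,1)$, and we generate $X$ in stages.

1. Draw the set $I$ of positions with $D_e\ne0$, and the items at all other positions. Put $m=|I|$.
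2. For each position in $I$, independently draw one item conditional on $D_e=+1$ and one conditional on $D_e=-1$.
3. Arrange $I$ in a uniformly random order $i_1,\dots,i_m$. Let $x^u$ be the sample that uses the $+1$ items at $i_1,\dots,i_u$ and the $-1$ items on the rest of $I$.
4. Draw $U\sim\mathrm{Bin}(m,q)$, and put $X=x^U$.

We call the outcome of the first three stages the *path*. The sample $X$ has the required i.i.d. law, and each step along the path is an $e$-correction. Given $X$ with $U\ge1$, the position $i_U$ is uniform on the $U$ positions where $D_e=+1$.

**Lemma 3 (Path inequality).** *Let $b\le m_0\le m$, $U\sim\mathrm{Bin}(m,q)$ with $1/2\le q<1$, and $U_0\sim\mathrm{Bin}(m_0,1/2)$. Let $A\subseteq\{0,\dots,b\}$, and let $v\ge0$ equal one on $A$. Let $0\le v_0\le v$ vanish outside $\{b+1,\dots,m_0\}$. If $0<\eta<1$ and*

$$\mathbb P(U_0\le b)\le\eta\,\big[\mathbb P(U_0\le b)+\mathbb E v_0(U_0)\big],\tag{2}$$

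*then $\mathbb P(U\in A)\le\eta\,\mathbb E v(U)$.*

*Proof.* The ratio $\ell(u)=\mathbb P(U=u)/\mathbb P(U_0=u)$ is nondecreasing on $\{0,\dots,m_0\}$, because

$$\frac{\ell(u+1)}{\ell(u)}=\frac{q(m-u)}{(1-q)(m_0-u)}\ge1 .$$

Hence

$$(1-\eta)\mathbb P(U\in A)\le(1-\eta)\ell(b)\mathbb P(U_0\le b)\le\eta\,\ell(b)\,\mathbb Ev_0(U_0)\le\eta\,\mathbb Ev_0(U).$$

Add $\eta\,\mathbb P(U\in A)$ to both sides. □

The next lemma, proved in Appendix A, handles the step that may end in a tie. Put $\gamma_c=\binom{2c}{c}4^{-c}$.

**Lemma 4 (The central atom).** *For integers $2\le k\le c\le C$,*

$$p(2c,2k)\le p(2C,2k)\,\big[1-(1-c/C)\gamma_c\big].$$

*Proof of (1).* On a given path, define $v(u)$ as follows.

- Put $v(u)=1$ if $e$ is the leader of $x^u$ and is reversed.
- Put $v(u)=u/(2C)$ if $u\ge1$, the leader $f$ of $x^u$ is tied with $r_f=C\ge1$, the item at $i_u$ has $D_f\ne0$, and deleting that item leaves a sample in $W_e$.
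- Otherwise put $v(u)=0$.

Since $i_U$ is uniform on $U$ positions given $X$, we have $\mathbb E[v(U)\mid X]\le\omega_e(X)$. It therefore suffices to show, on each path, that $A=\{u:x^u\in B_e\}$ satisfies $\mathbb P(U\in A)\le2t\,\mathbb Ev(U)$.

Suppose $A$ is not empty. Put $b=\max A$, $d=h(b)$ and $m_0=2b+d$. Then $m\ge m_0$ by (H). By Lemma 2(a), $v=1$ on $A$ and on $b<u<b+d/2$. We verify (2) with $\eta=2t$, noting that $\mathbb P(U_0\le b)=p(m_0,d)\le t$.

*Case $d=2k+1$.* Take $v_0=1$ on $\{b+1,\dots,b+k\}$. The bracket in (2) equals $\mathbb P(U_0\le b+k)=1/2$, so (2) holds.

*Case $d=2k$.* Here $k\ge2$ by (H). Put $c=b+k$, so that $m_0=2c$. By Lemma 2(b), there is $C\ge c$ with $p(2C,2k)\le t$ and $v(c)\ge c/(2C)$; if $e$ is the leader of $x^c$ and is reversed, take $C=c$. Let $v_0=1$ on $b<u<c$, and let $v_0(c)=c/(2C)$. The bracket in (2) equals

$$\frac{1-\gamma_c}{2}+\frac{c\,\gamma_c}{2C}=\frac12\big[1-(1-c/C)\gamma_c\big].$$

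By Lemma 4, $\mathbb P(U_0\le b)=p(2c,2k)$ is at most $2t$ times this quantity.

In both cases Lemma 3 applies. Averaging over paths proves (1), and summing over $e$ proves Theorem 2. □

### 3.5 The level cannot be raised

**Proposition 1 (Sharpness).** *Fix $M\ge3$.*

*(a) For $0<t<1/2$, there are laws, one for each large $n$, under which testing at level $t$ releases a wrong order with probability tending to $2t$. This holds whether the adjacent pairs or all pairs are tested.*

*(b) Apply Holm's procedure at level $\delta<1/2$ to the $K$ values $p(m,d)$, and release the sample order if all are rejected. There are laws under which this rule releases a wrong order with probability tending to $3\delta/2$.*

Appendix B gives the construction. By (a), PC's level is sharp at $M=3$, and by Theorem 1 further models never make matters worse. By (b), the smaller sample sizes that PC reports, as a description only, for the step-down rule belong to a rule that is not valid in general.

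## 4 One close pair can have almost the whole level

The example behind Proposition 1 needs two close pairs. When the data show only one, a different rule can use more of the level.

Fix $\lambda\ge2$ in advance. Call a pair *clear* if $m\ge1$ and $d\ge\lambda\sqrt m$. For a pair with $d\ge1$ that is not clear, put

$$\tilde p(m,d)=\frac{\mathbb P(S_m\ge d)}{\mathbb P\big(S_m>(d-\lambda\sqrt m)/2\big)} .$$

The denominator is near one when $\lambda$ is well above $d/\sqrt m$.

**Theorem 3 (One close pair).** *Fix $0<\eta<1$. Release the sample order if all $K$ pairs are clear except possibly one, and the exception has $d\ge1$ and $\tilde p(m,d)\le\eta$. For every $n$, every $M$ and every law of $Y$, an order containing an inversion is released with probability at most $\eta+8e^{-\lambda^2/2}$.*

*Proof.* Let $E$ be the true-adjacent comparisons. A wrong release reverses some member of $E$. We distinguish two cases.

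*Some clear member of $E$ is reversed.* By Hoeffding's inequality, a clear pair passes at $t=e^{-\lambda^2/2}<1/4$. Form $E'$ by keeping each member of $E$ with probability $1/2$, independently of the others and of the sample. In the present case, with conditional probability at least $1/4$, the family $E'$ contains a clear reversed comparison and omits the exception. On that event, all members of $E'$ pass and one is reversed. Theorem 2 bounds this by $2t$ for each $E'$, so the present case has probability at most $8t$.

*Only the exception is reversed.* Let $B'_e$ be the set of samples in which $e$ is reversed, is not clear and has $\tilde p\le\eta$, while all other members of $E$ are clear and not reversed. Let $T_e$ be the set of samples obtained from some $x\in B'_e$ by $j\ge0$ $e$-corrections with

$$4j<d+\lambda\sqrt m,$$

where $(m,d)$ refers to $e$ at $x$.

We claim that the $T_e$ are disjoint. Suppose that, for $e\ne f$, one sample arises from $x\in B'_e$ by $j$ corrections and from $x'\in B'_f$ by $j'$ corrections. By symmetry, assume $j'\le j$. Then $x$ and $x'$ differ in at most $2j$ positions.

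Let $e$ have counts $(r,w)$ at $x$, so that $m=r+w$ and $d=w-r$. Its counts at $x'$ satisfy $r'\le r+2j$ and $w'\ge w-2j$. The statistic $Z(r,w)=(r-w)/\sqrt{r+w}$ increases in $r$ and decreases in $w$. If $2j\le w$, this gives

$$Z(r',w')\le Z(r+2j,w-2j)=\frac{4j-d}{\sqrt m}.$$

If $2j>w$, then $r+2j>m$, and

$$Z(r',w')\le\sqrt{r+2j}\le\frac{2(r+2j)-m}{\sqrt m}=\frac{4j-d}{\sqrt m}.$$

Either way $Z(r',w')<\lambda$. This contradicts $x'\in B'_f$ and proves the claim.

We may assume $\mathbb P(D_e=-1)>0$, since otherwise $B'_e$ has probability zero. Take a path for $e$ as in §3.4, put $A=\{u:x^u\in B'_e\}$, and suppose $A$ is not empty. Let $b=\max A$, $d=m-2b$ and $v(u)=\mathbf 1\{x^u\in T_e\}$.

Then $v=1$ on $A$, and also on those $u>b$ with $m-2u>(d-\lambda\sqrt m)/2$. Let $v_0$ be the indicator of the latter set, and take $m_0=m$. Condition (2) is now exactly $\tilde p(m,d)\le\eta$. Lemma 3 gives $\mathbb P(B'_e)\le\eta\,\mathbb P(T_e)$, and the sum over $e$ is at most $\eta$. □

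With $\lambda=5$, the extra term is below $3\times10^{-5}$. Theorems 1 and 3 are separate certificates, and the choice between them must be made before the items are seen.

## 5 How many items the certificates need

### 5.1 Proving the order against getting it right

**Theorem 4 (Cost of certification).** *Suppose the accuracies are distinct and $0<\delta<1/2$. Let $N\ge1$ and $a\ge0$ be integers with $\beta=\mathbb P\{\mathrm{Bin}(N,1/2)\le a\}<\delta/2$. With $Nn$ items, the certificate of Theorem 1 fails to release the true order with probability at most*

$$\frac{\mathbb P\{\mathrm{Bin}(N,R(n))>a\}}{1-2\beta/\delta}.\tag{3}$$

*In particular, if $\delta=0.05$ and $R(n)\le0.05$, it releases the true order from $13n$ items with probability at least $0.95$.*

*Proof.* Put $t=\delta/2$, and split the sample into $N$ blocks of $n$ items. Let $F$ count the blocks whose means are not strictly in the true order, so that $F\sim\mathrm{Bin}(N,R(n))$.

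If the certificate fails, some true-adjacent $e$ has

$$\mathbb P\{\mathrm{Bin}(m,1/2)\ge r_e\}>t,\qquad m=r_e+w_e.\tag{4}$$

Both the failure and the first such $e$ are determined by the multiset of items. Condition on a failing multiset and on the positions where $D_e\ne0$. The $r_e$ positive signs then occupy a uniformly random subset of those positions.

Let $F_e\le F$ count the blocks in which the sum of $D_e$ is at most zero. Let $\psi(r)$ be the probability of $F_e\le a$ when $r$ positive signs are placed uniformly at random. Turning a negative sign positive cannot raise $F_e$, so $\psi$ is nondecreasing.

If the $m$ signs were instead independent and fair, the block sums would be independent and symmetric, and $F_e\le a$ would have probability at most $\beta$. Together with (4), this gives

$$\beta\ \ge\ \mathbb E\,\psi(\mathrm{Bin}(m,1/2))\ \ge\ t\,\psi(r_e).$$

So, given failure, $F>a$ has probability at least $1-\beta/t$. This proves (3).

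For $N=13$ and $a=2$, we have $\beta=92/8192$ and $\mathbb P\{\mathrm{Bin}(13,0.05)>2\}<0.0246$. Hence (3) is below $0.045$. □

For any $\delta<1/2$, take $a=\lfloor N(\delta+1/2)/2\rfloor$. By the law of large numbers, some $N$ depending only on $\delta$ makes (3) at most $\delta$ whenever $R(n)\le\delta$.

A rule that releases only a strictly sorted sample order succeeds with probability at most $1-R(n)$. Theorem 1 is therefore within a constant factor of every such rule, on every law with distinct accuracies and for every $M$.

### 5.2 The constants in the normal limit

Fix $M$. Let the law of $Y$ depend on $\varepsilon>0$, keep one strict true order, and converge as $\varepsilon\to0$. For each true-adjacent pair, assume that the disagreement probability $s_e$ has a positive limit and that

$$\frac{\mathbb ED_e}{\varepsilon\sqrt{s_e}}\to\mu_e\in(0,\infty].$$

Call the pair *close* if $\mu_e<\infty$, and assume $\mu=\min_e\mu_e<\infty$. Take $n=\lceil x^2/\varepsilon^2\rceil$. Write $\Phi$ for the normal distribution function and $z_t=\Phi^{-1}(1-t)$.

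By the central limit theorem, testing at level $t<1/4$ releases the true order with limiting probability $\Psi(x,z_t)$, where

$$\Psi(x,z)=\mathbb P(\xi_e+x\mu_e\ge z\ \text{ for all close }e)$$

and $\xi$ is centred Gaussian with unit variances. Let $x(z)$ be the least $x$ with $\Psi(x,z)\ge1-\delta$. Sorting alone corresponds to $x(0)$.

PC's Theorem 1 shows that any valid procedure with success probability $1-\delta$ needs total variation at least $1-2\delta$ between the sample law and its version with one pair tied. For the hardest pair, this distance tends to $2\Phi(x\mu/2)-1$. The bound therefore becomes $x_L=2z_\delta/\mu$.

**Proposition 2 (Limiting requirement).** *The function $x(z)$ is convex on $[0,\infty)$, and*

$$(z+z_\delta)/\mu\ \le\ x(z)\ \le\ x(0)+z/\mu,$$

*with equality on the left if only one pair is close. For $M\ge3$ and $\rho=z_{\delta/2}/z_{\delta/(M-1)}$,*

$$x(z_{\delta/2})\le(1-\rho)\,x(0)+\rho\,x(z_{\delta/(M-1)}).\tag{5}$$

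*Proof.* The left inequality keeps only the hardest pair. For the right one, note that $(x(0)+z/\mu)\mu_e-z\ge x(0)\mu_e$ for every close $e$. Gaussian measures are log-concave (Prékopa, 1973), so $\Psi$ is log-concave in $(x,z)$. The set $\{\Psi\ge1-\delta\}$ is thus convex, and it is the epigraph of $x(\cdot)$. Convexity gives (5). □

**One close pair.** Use Theorem 3 with $\lambda$ large and $\eta=\delta-8e^{-\lambda^2/2}$. All other pairs are clear with probability tending to one. The limit of $\tilde p$ at $d/\sqrt m=\zeta$ is $\Phi(-\zeta)/\Phi((\lambda-\zeta)/2)$. This decreases in $\zeta$, because the normal hazard rate is increasing. Let $\zeta_\lambda$ be the point where it equals $\eta$. The requirement is $x=(\zeta_\lambda+z_\delta)/\mu$, and it tends to $x_L$ as $\lambda\to\infty$.

Table 1: Limiting number of items divided by PC's lower bound, with one close pair and $\delta=0.05$.

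| Certificate | $M=10$ | $M=20$ | $M\to\infty$ |
|---|---|---|---|
| PC, Theorem 4 | 1.62 | 1.82 | unbounded |
| Theorem 1 | 1.20 | 1.20 | 1.20 |
| Theorem 3, $\lambda=5$ | 1.015 | 1.015 | 1.015 |

Here $x(0)=z_\delta/\mu$ does not depend on $M$. So PC's certificate cannot satisfy a bound like Theorem 4 with a constant free of $M$.

**Many close pairs.** PC's Appendix D considers $k=M/2$ independent, equally hard pairs. It shows that a procedure succeeding on all $2^k$ orientations must decide each pair with error at most $\alpha_k=1-(1-\delta)^{1/k}$. In the limit this reads $x\ge z_{\alpha_k}/\mu$.

On that family, $x(z)=(z_{\alpha_k}+z)/\mu$. Both $z_{\alpha_k}$ and $z_{\delta/(M-1)}$ are asymptotic to $\sqrt{2\log k}$. As $k\to\infty$, the ratio of items to the bound therefore tends to 1 for Theorem 1 and to 4 for PC's certificate.

### 5.3 An estimate for real leaderboards

We ran no new experiments. The following figures substitute PC's published measurements into (5), so they are normal approximations and not theorems.

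On PC's twenty-model MMLU configuration R1, sorting needs about 17,600 items and PC's certificate needs 77,022. Then (5) gives at most about 55,000 items for Theorem 1. This is 1.29 times PC's larger lower bound, against 1.81.

PC also reports that sorting needs at most 0.57 times the single-pair bound on all eighteen configurations. Combined with its Table 5, (5) gives ratios of at most about 1.37 throughout. The estimated saving is at least 17% of the items with ten models and 25% with twenty.

## 6 Related work

**Rank verification.** Gutmann & Maymin (1987) showed that an uncorrected two-sided test verifies the winner among independent samples from a log-concave location family. Hung & Fithian (2019) extended this to exponential families with Schur-concave carriers and to lower ranks. Their bound, like ours, carries the probability that the empirical claim is false as a factor. Their symmetry assumption excludes general dependence between scores.

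Goldwasser et al. (2025) treat independent Gaussians with unequal variances, and Sood (2025) verifies a top set under a known, general Gaussian covariance. Sood's calculation also applies to a complete order, so we claim no novelty for the value $\delta/2$ in that model. Comparing a tail with a longer segment of the same line comes from this literature. What Theorem 2 adds is the witness and the shares, which make that comparison exact for an unknown discrete law.

**Inference for ranks.** Mogstad et al. (2023) construct simultaneous confidence sets for ranks. Khosravi & Huo (2026) give anytime-valid rank sets for dependent bounded scores, by closed testing with e-processes. These methods also make partial statements, and they use simultaneous corrections that depend on $M$. The preprint arXiv:2612.20565 gives finite-sample guarantees for the winner among dependent coordinates, with thresholds based on empirical variances or Rademacher complexity.

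**Certified evaluation of language models.** PC supplies our setting, the reduction to true-adjacent pairs, and the lower bounds used in §5.2. Its proposal–validation rule reaches level $\delta$ by spending items on a candidate order, which makes it an intersection–union test (Berger, 1982). Kotawala (2026) applies McNemar's test to leaderboard pairs and studies Bonferroni and Holm corrections.

## 7 Conclusion

For binary scores on shared i.i.d. items and $\delta<1/2$, two-sided exact tests of neighbouring models certify a complete ranking with no correction for the number of models. For $M\ge3$ their common level cannot be raised. With a single close pair, a second finite-sample certificate approaches the lower bound in the normal limit. These guarantees do not cover partial orders or optional stopping. The exact item requirement for a leaderboard with several dependent close pairs remains open.

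## A TWO BINOMIAL INEQUALITIES

**Proof of Lemma 1.** Put $b=(m-d)/2$. Then $p(m,d)$ is the probability that a $\mathrm{Beta}(b+1,b+d)$ variable exceeds $1/2$. Under the substitution $x=e^s/(2\cosh s)$, its density becomes proportional to $e^{-(d-1)s}\operatorname{sech}^{m+1}s$. Rescaling by $y=(d-1)s$ gives

$$\frac{p(m,d)}{1-p(m,d)}=\frac{\int_0^\infty e^{-y}g_{m,d}(y)\,dy}{\int_0^\infty e^{y}g_{m,d}(y)\,dy},\qquad g_{m,d}(y)=\operatorname{sech}^{m+1}\frac{y}{d-1}.$$

The ratio is the mean of the decreasing function $e^{-2y}$ under the density on $(0,\infty)$ proportional to $e^yg_{m,d}(y)$. Now

$$-\frac{\partial}{\partial y}\log g_{m,d}(y)=\frac{m/d+1/d}{1-1/d}\,\tanh\frac{y}{d-1}.$$

Neither factor increases when $(m,d)$ is replaced by $(m',d')$. So $g_{m',d'}/g_{m,d}$ is nondecreasing. The density for $(m',d')$ is therefore stochastically larger, and the mean of $e^{-2y}$ under it is no larger. □

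**Proof of Lemma 4.** For $j\ge k$, write $P_j=p(2j,2k)$. Conditioning on two further signs gives

$$P_{j+1}-P_j=\tfrac14\big[\mathbb P(S_{2j}=2k-2)-\mathbb P(S_{2j}=2k)\big]=\frac{2k-1}{4(j+k)}\,\mathbb P(S_{2j}=2k-2).$$

Binomial probabilities are log-concave, so $\mathbb P(S_{2j}\ge2k)/\mathbb P(S_{2j}=2k-2)$ is nonincreasing in $k\ge1$. At $k=1$ it equals $(1-\gamma_j)/(2\gamma_j)$. Also,

$$(2k-1)(j+1)-2(j+k)=j(2k-3)-1\ge0$$

because $k\ge2$. Hence

$$\frac{P_{j+1}}{P_j}-1\ \ge\ \frac{2k-1}{2(j+k)}\cdot\frac{\gamma_j}{1-\gamma_j}\ \ge\ \frac{A_j}{j(j+1)},\qquad\text{where } A_j=\frac{j\gamma_j}{1-\gamma_j}.$$

The sequence $A_j$ is nondecreasing. Indeed, $\gamma_j=\gamma_{j+1}(2j+2)/(2j+1)$ and $\gamma_{j+1}\le1/2$ give

$$\frac1{A_j}-\frac1{A_{j+1}}=\frac1{j(j+1)}\Big(\frac1{2\gamma_{j+1}}-1\Big)\ge0.$$

Multiplying the bounds for $j=c,\dots,C-1$ now yields

$$\frac{P_C}{P_c}\ \ge\ 1+A_c\Big(\frac1c-\frac1C\Big)=1+\frac{(1-c/C)\gamma_c}{1-\gamma_c}\ \ge\ \frac1{1-(1-c/C)\gamma_c}.\qquad\square$$

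## B PROOF OF PROPOSITION 1

Let $V$ be uniform on $(0,1)$, fix $\nu\ge0$, and put

$$Y_1=\mathbf 1\{V<\tfrac12+n^{-3/4}\},\qquad Y_2=\mathbf 1\{V>\tfrac12\},\qquad Y_3=\mathbf 1\{V<\tfrac12-n^{-3/4}-\nu n^{-1/2}\}.$$

For $j\ge4$, put $Y_j=\mathbf 1\{V<1/j\}$. For large $n$ we have $\theta_1>\theta_2>\dots>\theta_M$.

Models 1 and 3 disagree on a number of items that tends to infinity in probability, and model 1 wins all of them. Every pair involving a model $j\ge4$ has a gap bounded away from zero. All these pairs therefore point the right way with probability tending to one, and their $p$-values tend to zero in probability.

The remaining pairs are $(1,2)$ and $(2,3)$. Their disagreement probabilities tend to one. The sum of their paired differences is $Y_1-Y_3$, whose variance tends to zero. So their signed standardised margins converge jointly to $(T,\nu-T)$, where $T$ is standard normal.

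**(a)** Take $\nu=0$. In the limit, both pairs pass exactly when $|T|>z_t$, and one of them is then reversed. This event has probability $2t$.

**(b)** Take $\nu=z_{\delta/2}-z_\delta$. Holm's procedure (Holm, 1979) compares the largest $p$-value with $\delta$ and the second largest with $\delta/2$, and all the others pass in the limit.

Pair $(1,2)$ is reversed and passes at $\delta$ exactly when $T<-z_\delta$. In that case $\nu-T>z_{\delta/2}$, so the order is released. Pair $(2,3)$ is reversed and passes at $\delta$ exactly when $T>\nu+z_\delta=z_{\delta/2}$. In that case pair $(1,2)$ passes at $\delta/2$, so the order is again released. The two events are disjoint, and their probabilities sum to $\delta+\delta/2$. □
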